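# Structured Covariance Matrix Sensing in Spectral Norm from Adaptive Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Covariance matrix sensing estimates a $d\times d$ covariance matrix from a few noisy quadratic measurements. We study this problem in the spectral norm, with adaptively chosen sensing vectors of squared length at most $d$. Suppose that the matrix is within a known spectral distance $\varepsilon$ of a known finite family $\mathcal F$, and that the noise is i.i.d. sub-Gaussian with known variance proxy $\sigma^2$. We prove that, for every family, $(d+\log|\mathcal F|)(1+\sigma^2/(d\varepsilon^2))\operatorname{polylog}(d)$ measurements give spectral error $O(\varepsilon\log^2d)$ with high probability. This estimator enumerates $\mathcal F$. For the family of matrices with at most $s$ nonzero entries, $s\ge3d$, a polynomial-time algorithm achieves the same with $s$ in place of $d+\log|\mathcal F|$. Under Gaussian noise this count is optimal up to logarithms, while non-adaptive designs need $d^2$ in place of $s$. For exactly sparse matrices and $m\ge s\operatorname{polylog}(d)$ measurements, the minimax spectral error is therefore $\sigma\sqrt{s/(dm)}$ up to logarithms. Every non-adaptive design has worst-case error of order at least $\sigma\sqrt{d/m}$, even if the support is revealed afterwards.**

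***Index Terms*—Covariance matrix sensing, quadratic measurements, adaptive sensing, spectral norm, metric entropy, sparsity.**

## I. Introduction

When a device can record only a few energy readings of a high-dimensional signal, its covariance matrix $\Sigma\in\mathbb R^{d\times d}$ has to be inferred from measurements

$$y_i=a_i^\top\Sigma a_i+\eta_i,\qquad i=1,\dots,m.\tag{1}$$

The aim is to make $m$ proportional to the complexity of $\Sigma$ instead of $d^2$. This has been achieved for several structures, with errors measured in Frobenius or entrywise norms [1], [2]. Wang and Zhao [3] consider positive definite matrices with $s$ nonzero entries. Under sparse eigenvalue and signal strength conditions, they report the oracle Frobenius rate $\sqrt{s/m}$ for a non-convex penalized estimator.

Eigenvalues, principal components, inverses and positive definiteness are all controlled by the spectral norm, which is the standard loss when full samples are available [4], [5]. It is also the natural measure of model mismatch. A sample covariance matrix can be close to a sparse matrix in spectral norm while being about $\sqrt d$ times farther from it in Frobenius norm. A Frobenius guarantee can thus be too weak by a factor $\sqrt d$. We ask whether structure still reduces the number of measurements when both the mismatch and the loss are spectral.

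For sparse vectors under Euclidean loss, adaptive sensing improves the worst-case error only by logarithmic factors [6]. Polynomial gains are known for mixed sequence norms [7], and for low-rank matrices and leading eigenvectors, where iterations such as the power method apply [8]–[11]. The cost of the power method is proportional to $d$ times the rank, so it does not help for a sparse positive definite matrix.

The closest general result is due to Amsel et al. [12]. For a finite family $\mathcal F$, they obtain near-best *Frobenius* approximations from $O(\log|\mathcal F|)$ exact bilinear queries, or from about $\sqrt{\log|\mathcal F|}$ exact matrix–vector products. Each such product reveals $d$ scalars. Sparse approximation from matrix–vector products is studied in [13], [14].

We show that about $d+\log|\mathcal F|$ adaptive scalar measurements, repeated often enough to average the noise, suffice in the *spectral* norm for every family. The approximation factor is $O(\log^2d)$. For sparse matrices we give a polynomial-time algorithm and lower bounds that match it up to logarithms. We also show that, up to logarithms, non-adaptive designs gain nothing from sparsity in the worst case.

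The main difficulty is the following. After a Frobenius fit, the residual may still have $d/\operatorname{polylog}(d)$ large eigenvalues, and computing their eigenspace would cost nearly $d^2$ measurements. This eigenspace, however, belongs to a known list of $|\mathcal F|$ subspaces. We prove that it can be approximately enclosed in a slightly larger subspace using a number of sample vectors that may be far below its dimension (Lemma 14). The enclosing subspace is read from the *Jacobian* of a denoiser at one sample.

The proof combines exponential weights [15] with Stein's identity for degrees of freedom [16], [17]. The sparse algorithm uses conditional gradient steps [18] and entrywise sampling [19]. The lower bounds adapt the energy argument of [6] and the Gaussian masking argument of [10], [20].

## II. Problem Formulation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Projectors are orthogonal, and $P_U$ projects onto $U$. Throughout, $d\ge3$, $L=\log d$, and $C,c$ are positive absolute constants whose values may change. The set of symmetric $d\times d$ matrices with at most $s$ nonzero entries is $\mathcal S_s$.

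**Assumption 1.** *The sensing vectors satisfy $\|a_i\|^2\le d$. The $\eta_i$ are i.i.d., independent of the algorithm's own randomness, and satisfy $\mathbb Ee^{\lambda\eta_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, with $\sigma\ge0$ known.*

The energy bound matches the isotropic designs of [1], [3]. A scheme is *adaptive* if $a_i$ may depend on $y_1,\dots,y_{i-1}$. It is *non-adaptive* if all $a_i$ are chosen, possibly at random, in advance. A *round* is a batch of measurements chosen together.

**Assumption 2.** *The matrix $\Sigma$ is positive semidefinite. A family $\mathcal F$ of symmetric matrices and a number $\varepsilon>0$ are known, and $\|\Sigma-S^*\|\le\varepsilon$ for some $S^*\in\mathcal F$.*

The mismatch $\Sigma-S^*$ is otherwise arbitrary. The effect of noise is expressed by

$$\Gamma=1+\frac{\sigma^2}{d\varepsilon^2}.$$

We put $q=d+\log|\mathcal F|$ when $\mathcal F$ is finite, and $q=s$ when $\mathcal F=\mathcal S_s$ with $s\ge d$.

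## III. Sensing Algorithm

The algorithm reaches $\Sigma$ only through the following operation.

**Definition 3 (Probe).** For $\|u\|,\|v\|\le1$, measure with the two vectors $\sqrt d\,(u\pm v)/2$, subtract the results, and divide by $d$. A *probe* is the average of $\lceil2\Gamma L^3\rceil$ repetitions. It costs $O(\Gamma L^3)$ measurements and returns $u^\top\Sigma v$ plus fresh noise with variance proxy

$$\nu^2=\varepsilon^2/(dL^3).$$

Each stage works with a compression $A=Q^\top\Sigma Q$, where $Q\in\mathbb R^{d\times n}$ has orthonormal columns. It finds an estimate $\widehat A$ and a projector $P$ of rank at least $n/2$ such that $P(A-\widehat A)$ is small. The kernel of $P$ is passed to the next stage.

Let $\ell$ be the smallest odd integer with $\ell\ge L$. Within a stage we decrease a scale $\Delta$ while maintaining

$$\Psi(M):=\frac1n\operatorname{tr}(MM^\top)^\ell\le1,\qquad M=\frac{P(A-\widehat A)}{\Delta}.\tag{2}$$

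**Definition 4 (Power sample).** Let $M_j=M$ for odd $j$ and $M_j=M^\top$ for even $j$. Draw $x\sim N(0,I_n)$, and put $v_0=x/\sqrt n$ and $v_j=M_jv_{j-1}$ for $1\le j\le\ell$. A *power sample* $(\widetilde v_j)$ is the same recursion, with each product $Aw$ computed by the $n$ probes $(Qe_i,Qw/\rho)$ and multiplied by $\rho=20\sqrt L$. The algorithm aborts if $\|w\|>\rho$.

**Algorithm 1: Multistage adaptive sensing.**

> **Input:** $\mathcal F,\varepsilon,\sigma$. **Initialize** $Q=I_d$.
>
> **for** $k=0,1,\dots$ **do**
>
> 1. If $n^2\le q$, obtain $\widehat A$ by probing every entry of $A$, set $P=I$, and go to step 4.
> 2. Compute a pilot estimate $\widehat A$. Set $P=I$ and $\Delta=\varepsilon d^2$.
> 3. While $\Delta\ge\Delta_{\min}$, draw power samples, update $(P,\widehat A)$, and decrease $\Delta$.
> 4. Set $Y_k=QP\widehat AQ^\top$. Replace $Q$ by an orthonormal basis of $Q\ker P$, and set $\Pi_{k+1}=QQ^\top$. Stop if $P=I$.
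>
> **Output:** the symmetric part $\widetilde\Sigma$ of $\sum_k(Y_k+\Pi_{k+1}Y_k^\top)$.

The pilot, the update, the threshold $\Delta_{\min}$ and a final rounding of $\widetilde\Sigma$ are specified in Appendix A-B for finite families and in Appendix A-C for sparse matrices.

## IV. Statistical Theories

### A. Statistical Guarantees

The main result places no condition on the geometry of the family.

**Theorem 5 (Arbitrary structure).** *Suppose that Assumptions 1 and 2 hold with $\mathcal F$ finite. An adaptive scheme with $O(L^4)$ rounds and*

$$m\le C\,(d+\log|\mathcal F|)\,\Gamma L^{11}$$

*measurements returns $\widehat\Sigma\in\mathcal F$ such that $\|\widehat\Sigma-\Sigma\|\le C\varepsilon L^2$ with probability at least $1-1/d$.*

*Remark 6.* An infinite class is handled by taking $\mathcal F$ to be a spectral $\varepsilon$-net and doubling $\varepsilon$. For example, let $\varepsilon\le1\le R$. For sums of an $s$-sparse matrix and a rank-$r$ matrix, both of norm at most $R$, one has $\log|\mathcal F|=O((s+dr)\log(dR/\varepsilon))$. For matrices with spectrum in $[1/R,R]$ and an $s$-sparse inverse, one has $\log|\mathcal F|=O(s\log(dR/\varepsilon))$.

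The scheme of Theorem 5 enumerates $\mathcal F$. For sparse matrices this can be avoided.

**Theorem 7 (Sparse matrices).** *Suppose that Assumptions 1 and 2 hold with $\mathcal F=\mathcal S_s$ and $d\le s\le d^2$. There is an adaptive scheme with $O(L^4)$ rounds and $m\le Cs\Gamma L^{10}$ measurements that uses $\operatorname{poly}(d,m)$ arithmetic operations. With probability at least $1-1/d$, its output is positive definite, has at most $CsL$ nonzero entries, and satisfies*

$$\|\widehat\Sigma-\Sigma\|\le C\varepsilon\sqrt L.$$

No minimum signal strength, bound on row degrees, or bound on $\|\Sigma\|$ is required.

### B. Lower Bounds and Consequences

For $\varepsilon\ge0$, let $\mathcal P(s,\varepsilon)$ consist of the positive definite matrices with condition number at most 2 that lie within spectral distance $\varepsilon$ of $\mathcal S_s$.

**Theorem 8 (Lower bounds).** *Suppose that Assumption 1 holds with $\eta_i\sim N(0,\sigma^2)$. Let $d\ge C$ and $3d\le s\le d^2$, and consider schemes with $m$ measurements.*

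*(a) For every adaptive scheme there is $\Sigma\in\mathcal P(s,0)$ such that, with probability at least $1/4$,*

$$\|\widehat\Sigma-\Sigma\|\ge c\,\sigma\sqrt{s/(dm)}.$$

*If $m<s/2$, the right side can be replaced by any number.*

*(b) Suppose that $\varepsilon=0$ or $m\le cd^2$. For every non-adaptive scheme there is $\Sigma\in\mathcal P(s,\varepsilon)$ such that, with probability at least $1/4$,*

$$\|\widehat\Sigma-\Sigma\|\ge c\sqrt{(\sigma^2d+\varepsilon^2d^2)/m}.$$

*This holds even if the support of $S^*$ is revealed after the measurements.*

**Corollary 9.** *In the setting of Theorem 8, let $\varepsilon>0$ and $K\ge1$. Achieving error at most $K\varepsilon$ on $\mathcal P(s,\varepsilon)$ with probability greater than $3/4$ requires $cs\Gamma/K^2$ adaptive measurements, and $cd^2\Gamma/K^2$ non-adaptive measurements.*

Probing every entry estimates an *unstructured* matrix to accuracy $O(\varepsilon)$ with $O(d^2\Gamma L^3)$ measurements. Up to logarithms, the whole saving of $d^2/s$ is therefore due to adaptivity.

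**Corollary 10.** *In the setting of Theorem 8, let $\sigma>0$ and $m\ge CsL^{10}$. For every positive semidefinite $\Sigma\in\mathcal S_s$, the scheme of Theorem 7, suitably tuned, uses at most $m$ measurements and achieves*

$$\|\widehat\Sigma-\Sigma\|\le CL^{11/2}\,\sigma\sqrt{s/(dm)}$$

*with probability at least $1-1/d$. This is minimax optimal up to the factor $CL^{11/2}$.*

Apart from logarithms, this is the oracle Frobenius rate of [3] divided by $\sqrt d$, the smallest spectral norm compatible with that Frobenius norm.

## V. Conclusion and Discussion

With adaptive sensing vectors, the number of measurements needed for spectral-norm recovery is bounded, up to logarithms and noise averaging, by the dimension plus the entropy of the model. For sparse matrices this bound is nearly optimal, attainable in polynomial time, and out of reach of non-adaptive designs.

The results are theoretical, and the logarithmic factors are large. We do not know whether a constant approximation factor is possible at this measurement cost. The schemes also need $\varepsilon$ and $\sigma$ as inputs, and the matrix must stay fixed across rounds.

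## Appendix A. Proof of Statistical Theory

Subsection A contains the lemmas behind the upper bounds. Subsections B, C and D prove the three theorems, and Subsection E proves the corollaries. Standard facts are collected in Lemma 16.

By Lemma 16(b), probing all entries of a compression gives error $O(\varepsilon)$ with probability $1-d^{-10}$. This handles step 1 of Algorithm 1. It also handles bounded $d$, so we assume that $d$ is large. In every other stage, $d\le q<n^2\le d^2$. We write $A^*=Q^\top S^*Q$, so that $\|A-A^*\|\le\varepsilon$.

We analyze the process in which probes are answered even if a vector is too long. It agrees with the algorithm unless an abort occurs, and Lemma 13 bounds that probability. Probabilities within an iteration are conditional on the past.

### A. Technical Lemmata

**Lemma 11 (Assembly).** *If every stage ends with $\operatorname{rank}P\ge n/2$ and $\|P(A-\widehat A)\|\le\beta$, then there are $O(L)$ stages and $\|\widetilde\Sigma-\Sigma\|\le C\beta\sqrt L$.*

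*Proof:* The dimension at least halves at each stage. Put $\Pi_0=I$ and $R_k=\Pi_k-\Pi_{k+1}$. Telescoping $\Pi_k\Sigma\Pi_k$ gives

$$\Sigma=\sum_k(R_k\Sigma\Pi_k+\Pi_{k+1}\Sigma R_k).$$

The errors $N_k=Y_k-R_k\Sigma\Pi_k$ have norm at most $\beta$ and mutually orthogonal ranges. Hence both $\sum_kN_k$ and $\sum_kN_k\Pi_{k+1}$ have norm at most $C\beta\sqrt L$. The total error is the first sum plus the transpose of the second, and symmetrization does not increase it. ∎

**Lemma 12 (Potential).** *Suppose $\Psi(M)\le1$. Put $B=M_\ell\cdots M_1/\sqrt n$ and $G=(MM^\top)^{\ell-1}M/n$.*

*(a) We have $\|M\|\le2$, $\|G\|_*\le1$, and $\langle G,M\rangle=\|B\|_F^2=\Psi(M)$. Every product of at most $\ell$ consecutive $M_j$ has Frobenius norm at most $\sqrt n$.*

*(b) For every projector $P'$, $\Psi(P'M)\le\|P'B\|_F^2$.*

*(c) If $\|Z\|\le3$ and $0\le\alpha\le1/3$, then*

$$\Psi\!\left(M-\tfrac{\alpha}{2\ell}Z\right)\le\Psi(M)-\alpha\langle G,Z\rangle+9\alpha^2.$$

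*Proof:* The singular values of a product of $j$ consecutive factors are the $j$-th powers of those of $M$. Part (a) follows from the power mean inequality and $n^{1/(2\ell)}\le2$.

For (b), take an orthonormal eigenbasis of $P'MM^\top P'$ in the range of $P'$. Sum Jensen's inequality $(u^\top MM^\top u)^\ell\le u^\top(MM^\top)^\ell u$ over this basis, and use $BB^\top=(MM^\top)^\ell/n$.

For (c), expand the product of $2\ell$ factors. The linear term is $-\alpha\langle G,Z\rangle$. By Hölder's inequality for Schatten norms, the terms containing $k$ factors $Z$ or $Z^\top$ contribute at most $\binom{2\ell}k(3\alpha/(2\ell))^k\le(3\alpha)^k/k!$. The sum over $k\ge2$ is at most $9\alpha^2$. ∎

**Lemma 13 (Power samples).** *Suppose that (2) holds and $\Delta\ge\varepsilon$. Then $v_\ell=Bx$, $\mathbb Ev_\ell v_{\ell-1}^\top=G$, and $\mathbb E\|v_j\|^2\le1$. The errors $\xi_j=\widetilde v_j-v_j$ are centered, independent of $x$, and satisfy $\mathbb E\|\xi_j\|^2\le C(\varepsilon/\Delta)^2$. With probability at least $1-d^{-20}$, there is no abort and $\|\xi_j\|\le C\varepsilon/\Delta$ for all $j$.*

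*Proof:* The first claims follow from the definitions and Lemma 12(a). Step $i$ adds the error $(\rho/\Delta)\zeta_i$ or $(\rho/\Delta)P\zeta_i$, where $\zeta_i$ is its vector of probe noises. Thus $\xi_j=T_j\zeta$, where $\zeta$ collects all these noises and $T_j$ does not depend on $x$. By Lemma 12(a),

$$\nu^2\|T_j\|_F^2\le\frac{\nu^2\ell n\rho^2}{\Delta^2}\le\frac{C\varepsilon^2}{L\Delta^2}.$$

Lemma 16(a), with $\lambda=10\sqrt L$, gives $\|\xi_j\|\le C\varepsilon/\Delta$ and $\|v_j\|\le10\sqrt L$ for all $j$ with the stated probability. In that case $\|\widetilde v_j\|\le\rho$. ∎

The next lemma is the main step. Its point is that $t$ may be much smaller than $r$.

**Lemma 14 (Localization).** *Let $\mathcal U$ be a list of at most $e^q$ subspaces of $\mathbb R^n$, each of dimension at most $r$, and let $0<\delta<1$. Let $g_1,\dots,g_t$ be independent copies of $g=Bx+\xi$, where $x\sim N(0,I_n)$ and $\xi$ is independent of $x$. Assume that, for some $U^*\in\mathcal U$,*

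$$\|B\|_F\le1,\qquad\mathbb E\|g\|^2\le2,\qquad\mathbb E\operatorname{dist}(g,U^*)^2\le\delta.$$

*From the samples, without knowing $B$ or $U^*$, one can construct a random subspace $W$ with*

$$\mathbb E\dim W\le\frac{20}{\delta}\Big(r+\frac qt\Big),\qquad\mathbb E\|(I-P_W)B\|_F^2\le9\sqrt\delta.$$

*Proof:* **Construction.** Put $\gamma=(r+q/t)/\delta^2$, $h_j=\sqrt\gamma\,g_j$, and $b_j(U)=\frac\delta2\operatorname{dist}(h_j,U)^2$. Starting from the uniform distribution $\mu_1$ on $\mathcal U$, define

$$\mu_{j+1}(U)=\mu_j(U)e^{-b_j(U)}/N_j,$$

where $N_j$ is the normalizing constant. Let

$$\phi_j(u)=\frac1\delta\log\sum_U\mu_j(U)\exp\big(\|P_Uu\|^2/16\big).$$

This function is smooth and convex, and depends only on $g_1,\dots,g_{j-1}$. Let $f_j$ be its convex conjugate, and define the denoiser

$$p_j(y)=\arg\min_p\Big\{\tfrac12\|y-p\|^2+f_j(p)\Big\}.$$

The optimality condition gives $p_j(y)=y-u$, where $u+\nabla\phi_j(u)=y$. So $p_j$ is smooth, and its Jacobian $I-(I+\nabla^2\phi_j(u))^{-1}$ is symmetric with eigenvalues in $[0,1]$.

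Draw $j$ uniformly from $\{1,\dots,t\}$ and $z\sim N(0,I_n)$, independently of everything else. Let $p$ and $J$ be the value and the Jacobian of $p_j$ at $h_j+z$. Let $W$ be spanned by the eigenvectors of $J$ with eigenvalue at least $1/2$. Then

$$\dim W\le2\operatorname{tr}J,\qquad I-P_W\preceq2(I-J).\tag{3}$$

**A comparison point.** Write $\pi=\mu_{j+1}$ and $p^0=\sum_U\pi(U)P_Uh_j$. The Gibbs variational inequality gives

$$\delta\,\phi_j(u)\ge\sum_U\pi(U)\frac{\|P_Uu\|^2}{16}-\mathrm{KL}(\pi\|\mu_j).$$

Also $\langle P_Uh_j,u\rangle-\|P_Uu\|^2/(16\delta)\le4\delta\|h_j\|^2$ for every $u$. Hence

$$f_j(p^0)\le4\delta\|h_j\|^2+\delta^{-1}\mathrm{KL}(\pi\|\mu_j).$$

By convexity, $\frac12\|h_j-p^0\|^2\le\delta^{-1}\sum_U\pi(U)b_j(U)$. Since $\sum_U\pi(U)b_j(U)+\mathrm{KL}(\pi\|\mu_j)=-\log N_j$, we obtain

$$\tfrac12\|h_j-p^0\|^2+f_j(p^0)\le4\delta\|h_j\|^2-\delta^{-1}\log N_j.$$

The normalizing constants satisfy $\prod_{i\le t}N_i\ge\exp(-q-\sum_{i\le t}b_i(U^*))$. Averaging over $j$ and the samples therefore yields

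$$\mathbb E\Big[\tfrac12\|h_j-p^0\|^2+f_j(p^0)\Big]\le8\delta\gamma+\frac{\delta\gamma}2+\frac q{\delta t}.\tag{4}$$

**The trace of $J$ is small.** Comparing the minimizer $p$ with $p^0$ gives

$$\tfrac12\|h_j-p\|^2-\langle z,p\rangle+f_j(p)\le\tfrac12\|h_j-p^0\|^2-\langle z,p^0\rangle+f_j(p^0).$$

On the left, use Fenchel's inequality $f_j(p)\ge2\langle z,p\rangle-\phi_j(2z)$. Jensen's inequality and $\mathbb Ee^{\|P_Uz\|^2/4}\le2^{r/2}$ give $\mathbb E\phi_j(2z)\le r/\delta$. Moreover $\mathbb E\langle z,p^0\rangle=0$, and Gaussian integration by parts in $z$ gives $\mathbb E\langle z,p\rangle=\mathbb E\operatorname{tr}J$. Together with (4), these facts imply

$$\tfrac12\mathbb E\|h_j-p\|^2+\mathbb E\operatorname{tr}J\le10\delta\gamma.\tag{5}$$

The dimension bound follows from (3).

**$J$ nearly fixes $B$.** Write $g_j=Bx+\xi$. Conditionally on $j$, $\xi$, $z$ and the earlier samples, $x$ is standard Gaussian. The map $x\mapsto h_j-p$ is Lipschitz with Jacobian $\sqrt\gamma(I-J)B$. Integrating by parts in $x$, and then using Cauchy–Schwarz and (5), we find

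$$\sqrt\gamma\;\mathbb E\operatorname{tr}\big(B^\top(I-J)B\big)=\mathbb E\langle Bx,h_j-p\rangle\le\sqrt{20\delta\gamma}.$$

By (3), $\mathbb E\|(I-P_W)B\|_F^2\le2\sqrt{20\delta}\le9\sqrt\delta$. ∎

### B. Proof of Theorem 5

*Proof:* Consider a stage with $n^2>q$, and put $\mathcal F_Q=\{Q^\top SQ:S\in\mathcal F\}$.

**Pilot.** Take $m_0=\lceil qL^2\rceil$ probes of $u_i^\top Au_i'$, with $u_i,u_i'$ independent and uniform on $\{\pm n^{-1/2}\}^n$. Let $\widehat A$ be a least squares fit in $\mathcal F_Q$.

For fixed $D$, the variable $\chi=u_i^\top Du_i'$ satisfies $\mathbb E\chi^2=\|D\|_F^2/n^2$ and $\mathbb E\chi^4\le9(\mathbb E\chi^2)^2$. By the Paley–Zygmund inequality, $\chi^2\ge\frac12\mathbb E\chi^2$ with probability at least $1/36$. Chernoff's inequality and a union bound show that, with probability $1-e^{q-cm_0}$,

$$\frac1{m_0}\sum_i\big(u_i^\top(A'-A^*)u_i'\big)^2\ge\frac{c\|A'-A^*\|_F^2}{n^2}\quad\text{for all }A'\in\mathcal F_Q.$$

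The residuals of $A^*$ are independent, with second moments at most $2\varepsilon^2/n$ and fourth moments at most $C\varepsilon^4/n^2$. By Chebyshev's inequality, their mean square is at most $3\varepsilon^2/n$ with probability $1-C/m_0$. For $A'=\widehat A$, the left side above is at most four times this mean square. Hence, with probability $1-C/(dL^2)$,

$$\|\widehat A-A^*\|_F\le C_1\varepsilon\sqrt n.\tag{6}$$

In particular, (2) holds initially. The estimate $\widehat A$ stays fixed for the rest of the stage.

**Candidate subspaces.** Put $r=c_1n/L^3$ and $\theta=C_1\varepsilon\sqrt{n/r}$, with $c_1$ a small constant. For each $A'\in\mathcal F_Q$ with $\|A'-\widehat A\|_F\le C_1\varepsilon\sqrt n$, let $U(A')$ be spanned by the eigenvectors of $A'-\widehat A$ whose eigenvalues exceed $\theta$ in absolute value. Then $\dim U(A')\le r$. By (6), the subspace $U^*=U(A^*)$ is on this list, and

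$$\|(I-P_{U^*})(A-\widehat A)\|\le\theta+\varepsilon.\tag{7}$$

**Update.** Set $\delta=10^{-4}$ and $\Delta_{\min}=C_2(\theta+\varepsilon)$. Suppose that (2) holds and $\Delta\ge\Delta_{\min}$. Since $v_\ell=Mv_{\ell-1}$, inequality (7) gives

$$\operatorname{dist}(\widetilde v_\ell,PU^*)\le\frac{\theta+\varepsilon}{\Delta}\|v_{\ell-1}\|+\|\xi_\ell\|.$$

For large $C_2$, Lemma 13 shows that $g=\widetilde v_\ell$ and the list $\{PU(A')\}$ satisfy the hypotheses of Lemma 14. Apply that lemma with $t=\lceil q/r\rceil$. By Markov's inequality, with probability at least $1/2$ we have both

$$\dim W\le160r/\delta\quad\text{and}\quad\|(I-P_W)B\|_F^2\le1/2.$$

Run $\lceil20L\rceil$ independent copies in parallel, and discard those that violate the dimension bound. Let $P'$ be the projector whose kernel is the sum of $\ker P$ and the remaining subspaces. With probability $1-d^{-10}$, Lemma 12(b) gives $\Psi(P'M)\le1/2$. Since $P'P=P'$, replacing $(P,\Delta)$ by $(P',2^{-1/(2\ell)}\Delta)$ preserves (2).

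**Accuracy.** There are $O(L^2)$ iterations, and each adds $O(rL)$ dimensions to $\ker P$. For small $c_1$, the final rank of $P$ is therefore at least $n/2$. At termination,

$$\|P(A-\widehat A)\|\le2\Delta\le C\varepsilon L^{3/2}.$$

Lemma 11 gives $\|\widetilde\Sigma-\Sigma\|\le C\varepsilon L^2$. Output a member $\widehat\Sigma$ of $\mathcal F$ nearest to $\widetilde\Sigma$ in spectral norm. Then $\|\widehat\Sigma-\Sigma\|\le2\|\widetilde\Sigma-\Sigma\|+\varepsilon$.

**Cost.** A stage uses $O(L^3\cdot t\ell n)=O(qL^7)$ probes and $O(L^3)$ rounds. Over $O(L)$ stages this gives $O(q\Gamma L^{11})$ measurements and $O(L^4)$ rounds. At most $d^3$ power samples are drawn, so the failure probabilities sum to less than $1/d$. ∎

### C. Proof of Theorem 7

Define $\|X\|_{1,2}=(\sum_j\|Xe_j\|_1^2)^{1/2}$. If $X$ has at most $k$ nonzero entries, the Cauchy–Schwarz inequality gives

$$\|X\|_{1,2}\le\sqrt k\,\max_j\|Xe_j\|.\tag{8}$$

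**Lemma 15 (Sparse pilot).** *Under the assumptions of Theorem 7, with probability $1-d^{-5}$, one can use $O(sL)$ probes in $O(L)$ rounds to compute $X_0$ with at most $3s$ nonzero entries and $\max_j\|(S^*-X_0)e_j\|\le C\varepsilon$.*

*Proof:* Treat the columns in parallel. Let $s_j$ be the number of nonzero entries of $S^*e_j$. For $k=1,2,4,\dots$, take $\lceil CkL\rceil$ probes $(u,e_j)$ with $u$ uniform on $\{\pm d^{-1/2}\}^d$. After rescaling, they give $y=\Phi\Sigma e_j+\zeta$, with $\Phi$ as in Lemma 16(c). We work on the events of Lemma 16(a) and (c). On these events, $\|\zeta\|\le\varepsilon$ and $\|y-\Phi S^*e_j\|\le3\varepsilon$.

Minimize $\|b\|_1$ subject to $\|y-\Phi b\|\le4\varepsilon$, and let $\widehat b$ keep the $k$ largest entries of the solution. If $k\ge s_j$, then $\|\widehat b-S^*e_j\|\le C\varepsilon$.

Draw a fresh copy $(\Phi',y')$, and accept $\widehat b$ as column $j$ of $X_0$ if $\|y'-\Phi'\widehat b\|\le C'\varepsilon$. For a large constant $C'$, acceptance occurs at the latest when $k\ge s_j$, and every accepted vector is within $O(\varepsilon)$ of $S^*e_j$. The final $k$ is at most $2s_j+1$. Summing over $j$ gives the sparsity and the cost, and a union bound gives the probability. We abort if the probe budget is exceeded. ∎

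*Proof of Theorem 7:* Compute $X_0$ once. By (8), $\|S^*-X_0\|_{1,2}\le\Lambda:=C_3\varepsilon\sqrt s$. All subspaces in this proof are coordinate subspaces. At every stage, $A^*$ therefore lies in the convex set

$$\mathcal K=\{A'\in\mathbb R^{n\times n}:\|A'-Q^\top X_0Q\|_{1,2}\le\Lambda\}.$$

Start the stage with $\widehat A=Q^\top X_0Q$. Then $\|A-\widehat A\|\le\Lambda+\varepsilon\le\varepsilon d^2$, so (2) holds.

**Update.** Fix a small constant $\delta$ and put $\alpha=\delta^2/4$. Set $\Delta_{\min}=C_4\varepsilon$, with $C_4$ large in terms of $\delta$ and $C_3$. Each iteration will multiply $\Delta$ by $(1-\alpha/4)^{1/(2\ell)}$, so the number of iterations is a known integer $K=O(L^2)$. Put

$$h=\lfloor n/(2K)\rfloor,\qquad t=\lceil sL/(h\delta^2)\rceil.$$

Since $n>\sqrt d$, we have $h\ge n/(4K)$. One iteration consists of three steps.

1. Draw $t$ power samples. Let $\widehat G$ be the average of $\widetilde v_\ell\widetilde v_{\ell-1}^\top$, and let $\widehat w_i$ be the average of $\widetilde v_{\ell,i}^2$. Let $H$ index the $h$ largest $\widehat w_i$.
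2. Call $Z=P(A'-\widehat A)/\Delta$ *feasible* if $A'\in\mathcal K$ and $\|Z\|\le3$. Find $A'$ whose $Z$ is feasible and maximizes $\langle\widehat G,Z\rangle$ to within $1/8$.
3. Replace $\widehat A$ by $\widehat A+\frac\alpha{2\ell}(A'-\widehat A)\in\mathcal K$, and replace $P$ by $P'=(I-P_H)P$.

To show that (2) is preserved, it suffices to prove

$$\Psi\!\left(P'\big(M-\tfrac\alpha{2\ell}Z\big)\right)\le1-\alpha/4.\tag{9}$$

Put $w_i=\mathbb Ev_{\ell,i}^2$ and $w_i'=\mathbb Ev_{\ell-1,i}^2$. Each of these sequences sums to at most 1. Write $w(H)=\sum_{i\in H}w_i$.

**Case 1: $w(H)\ge\delta^2$.** Lemma 12(b) gives $\Psi(P'M)\le1-\delta^2$. By Lemma 12(a) and (c), applied to $P'M$ and $P'Z$, the left side of (9) is at most $1-\delta^2+3\alpha+9\alpha^2\le1-\alpha/4$.

**Case 2: $w(H)<\delta^2$.** Let $\bar G,\bar w_i,\bar w_i'$ be the empirical averages formed from the noiseless vectors $v_j$. Since $t\ge L/\delta^2$, Bernstein's inequality for products of Gaussians gives, with probability $1-d^{-10}$ and for all $i,k$,

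$$\frac{w_i}2\le\bar w_i\le2w_i,\qquad\bar w_i'\le2w_i',\qquad|\bar G_{ik}-G_{ik}|\le C\sqrt{w_iw_k'L/t}.$$

By Lemma 13, we may also assume that $\|\xi_j\|\le\delta$ in all samples. Then $\sum_i(\sqrt{\widehat w_i}-\sqrt{\bar w_i})^2\le\delta^2$ and $\sum_i\widehat w_i\le4$. In particular, $\widehat w_i\le4/h$ outside $H$.

Let $T=\{i:w_i>32/h\}$. For $i\in T\setminus H$ we have $\bar w_i\ge4\widehat w_i$, and hence $w_i\le8(\sqrt{\bar w_i}-\sqrt{\widehat w_i})^2$. It follows that $w(T)\le9\delta^2$. Using $\|uv^\top\|_*=\|u\|\|v\|$ and Cauchy–Schwarz, we obtain

$$\|\widehat G-\bar G\|_*\le4\delta,\qquad\|P_TG\|_*\le3\delta,\qquad\|P_T\bar G\|_*\le6\delta.$$

Every feasible $Z$ satisfies $\|Z\|_{1,2}\le2\Lambda/\Delta\le\sqrt s$. The rows outside $T$ therefore contribute

$$\sum_{i\notin T}\sum_k|Z_{ik}|\,|\bar G_{ik}-G_{ik}|\le C\sqrt{\frac L{ht}}\sum_k\sqrt{w_k'}\,\|Ze_k\|_1\le C\sqrt{\frac{sL}{ht}}\le C\delta.$$

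For small $\delta$, we conclude that $|\langle\widehat G-G,Z\rangle|\le1/8$ for all feasible $Z$.

The choice $A'=A^*$ gives $Z^*=M-P(A-A^*)/\Delta$. By Lemma 12(a), it is feasible and $\langle G,Z^*\rangle\ge\Psi(M)-1/8$. The selected $Z$ thus satisfies $\langle G,Z\rangle\ge\Psi(M)-1/2$. Projection does not increase singular values, so Lemma 12(c) bounds the left side of (9) by

$$(1-\alpha)\Psi(M)+\alpha/2+9\alpha^2\le1-\alpha/4.$$

**Accuracy and cost.** At most $Kh\le n/2$ coordinates enter $\ker P$, and the stage ends with $\|P(A-\widehat A)\|\le2C_4\varepsilon$. By Lemma 11, $\|\widetilde\Sigma-S^*\|\le\beta:=C\varepsilon\sqrt L$. A stage uses $Kt\ell n=O(sL^6)$ probes, so the total is $O(s\Gamma L^{10})$ measurements in $O(L^4)$ rounds.

**Rounding.** Let $Y$ be the restriction of $\widetilde\Sigma$ to the union of the supports of $X_0$ and $X_0^\top$. The matrix $S^*-Y$ has at most $7s$ nonzero entries. It equals $S^*-\widetilde\Sigma$ on that union and $S^*-X_0$ elsewhere, so its columns have norm at most $2\beta$. By (8), we can find a symmetric $X$ with

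$$\|X\|_{1,2}\le6\beta\sqrt s,\qquad\|Y+X-\widetilde\Sigma\|\le2\beta.$$

Put $c_j=\beta+\|Xe_j\|_1$. Independently for $i\le j$, keep $X_{ij}$ with probability

$$p_{ij}=\min\{1,\;L|X_{ij}|(c_i+c_j)/\beta^2\},$$

and divide it by $p_{ij}$ if it is kept. Call the resulting symmetric matrix $X'$. Its expected number of nonzero entries is at most $2L\sum_jc_j^2/\beta^2=O(sL)$.

The independent summands of $X'-X$ have norm at most $\beta/L$, and their variance matrix is diagonal with entries at most $\beta^2/L$. Chernoff's inequality and Lemma 16(d) show that, with probability $1-d^{-10}$, $X'$ has $O(sL)$ nonzero entries and $\|X'-X\|\le C\beta$. Thus $\|Y+X'-\Sigma\|\le C_5\beta$. The output

$$\widehat\Sigma=Y+X'+2C_5\beta I$$

is positive definite and has the stated sparsity and error.

The failure probabilities sum to less than $1/d$. Every optimization above is a convex program of polynomial size whose constraints have slack, and inverse-polynomial accuracy suffices. This gives the running time. ∎

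### D. Proof of Theorem 8

In each construction we add $\kappa I$, with $\kappa$ known and sufficiently large. This enforces the condition number bound and changes the observations only by known amounts.

*Proof of (a):* The first bound is trivial if $\sigma=0$, so let $\sigma>0$. Put $k=\lfloor(s-d)/2\rfloor\ge s/4$. Choose $k$ disjoint groups of $b=\lfloor\binom d2/k\rfloor$ off-diagonal pairs each, so that $kb\ge d^2/8$. Independently, leave each group empty with probability $1/2$. Otherwise give one uniformly chosen pair in it the value $\lambda=\sigma/(16\sqrt m)$. The resulting symmetric matrix, plus $\kappa I$, lies in $\mathcal P(s,0)$.

Fix a group and condition on all the other groups. The KL divergence from the law of the observations when this group is empty to their law when its pair $\{j,j'\}$ is active equals

$$\frac{2\lambda^2}{\sigma^2}\,\mathbb E_{\rm empty}\sum_ia_{ij}^2a_{ij'}^2.$$

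After averaging over the other groups, the expectation is at most twice the expectation under the full prior. Since $\sum_{j<j'}a_{ij}^2a_{ij'}^2\le d^2/2$, the average divergence over all groups and pairs is at most

$$\frac{2\lambda^2md^2}{\sigma^2kb}\le\frac1{16}.$$

By Pinsker's inequality and convexity, the average total variation distance between the empty and nonempty cases is less than $1/5$. Any rule therefore misclassifies at least $2k/5$ groups in expectation, and hence at least $k/5$ groups with probability at least $1/4$.

Declare a group nonempty if one of its entries in $\widehat\Sigma$ exceeds $\lambda/2$ in absolute value. Each mistake contributes at least $\lambda^2/4$ to the squared Frobenius error. With probability at least $1/4$,

$$\|\widehat\Sigma-\Sigma\|^2\ge\frac{\|\widehat\Sigma-\Sigma\|_F^2}d\ge\frac{k\lambda^2}{20d}.$$

Now let $m<s/2$. The symmetric matrices supported on the diagonal and $k$ fixed pairs form a space of dimension $d+k>m$. Put an isotropic Gaussian prior on this space. After $m$ adaptive linear measurements, the posterior is Gaussian and retains the prior variance in some direction. Taking that variance large, and then $\kappa$ large, proves the last claim. ∎

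*Proof of (b):* Assume that $\sigma$ and $\varepsilon$ are not both zero, and condition on the design. Draw $j$ uniformly from $\{1,\dots,d\}$. Let $v_j=0$, and let the other entries of $v$ be independent and uniform on $\{\pm\lambda/\sqrt d\}$. Put

$$\Theta=e_jv^\top+ve_j^\top,\qquad S^*=\kappa I+\Theta,\qquad\Sigma=S^*+\tau N,\qquad\tau=\frac{\varepsilon}{3\sqrt d},$$

where $N$ is a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. Then $S^*\in\mathcal S_{3d}$, and its support is determined by $j$, which we reveal. With probability at least $0.99$, $\|\tau N\|\le\varepsilon$, and so $\Sigma\in\mathcal P(s,\varepsilon)$. For every symmetric $Z$,

$$\mathbb E\langle\Theta,Z\rangle^2\le4\lambda^2\|Z\|_F^2/d^2.\tag{10}$$

Let $\mathcal A(Z)=(a_i^\top Za_i)_{i\le m}$, and let $\omega_i$ be the nonzero eigenvalues of $\mathcal A\mathcal A^*$. Their sum is $\sum_i\|a_i\|^4\le md^2$. Given $\Theta$, the observations are Gaussian with covariance $\sigma^2I+\tau^2\mathcal A\mathcal A^*$. Bound the mutual information by the mean KL divergence to the law with $\Theta=0$. By (10) and concavity,

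$$I(v;y\mid j)\le\frac{2\lambda^2}{d^2}\sum_i\frac{\omega_i}{\sigma^2+\tau^2\omega_i}\le\frac{2\lambda^2m}{\sigma^2+\tau^2d^2}.$$

Choose $\lambda^2=d(\sigma^2+\tau^2d^2)/(32m)$, so that this is at most $d/16$.

For fixed $j$ and a fixed matrix $Y$, the event $\|Y-\Theta\|\le\lambda/4$ forces the signs of $Ye_j$ to match all but $d/16$ of the nonzero entries of $v$. By Hoeffding's inequality, its prior probability is at most $e^{-d/4}$. Fano's inequality now gives

$$\mathbb P\big(\|\widehat\Sigma-S^*\|\le\lambda/4\big)\le\frac{d/16+\log2}{d/4}\le\frac12.$$

If $\varepsilon=0$ or $m\le cd^2$, then $\lambda\ge8\varepsilon$. With probability at least $0.49$, we therefore have both $\Sigma\in\mathcal P(s,\varepsilon)$ and $\|\widehat\Sigma-\Sigma\|\ge\lambda/8$. This bound holds for every design, hence also for a random one. Averaging over the prior yields the required matrix. ∎

### E. Proofs of Corollaries 9 and 10

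*Proof:* For adaptive schemes, Theorem 8(a) requires both $m\ge s/2$ and $m\ge cs(\Gamma-1)/K^2$. For non-adaptive schemes, Theorem 8(b) applied to $\mathcal P(s,0)$ requires $m\ge cd^2(\Gamma-1)/K^2$. Applied to $\mathcal P(s,\varepsilon)$, it requires $m\ge cd^2/K^2$. These bounds give Corollary 9.

For Corollary 10, apply Theorem 7 with $\varepsilon^2=C'\sigma^2sL^{10}/(dm)$. For a large constant $C'$, the scheme uses at most $m$ measurements and has the stated error. Optimality follows from Theorem 8(a). ∎

## Appendix B. Preliminary Lemmas

**Lemma 16.** *The following statements hold.*

*(a) If $\zeta$ has independent centered entries with variance proxy $\nu^2$, then for every fixed matrix $T$,*

$$\mathbb P(\|T\zeta\|>\lambda\nu\|T\|_F)\le2e^{-\lambda^2/4}.$$

*(b) An $n\times n$ matrix with such entries has norm at most $C\nu(\sqrt n+\sqrt L)$ with probability at least $1-d^{-10}$.*

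*(c) Let $\Phi\in\mathbb R^{m'\times d}$ have independent uniform entries in $\{\pm1/\sqrt{m'}\}$, with $m'\ge CkL$, and let $w$ be a fixed vector. With probability at least $1-d^{-10}$, we have $\|w\|/2\le\|\Phi w\|\le2\|w\|$ together with the following property. Whenever $b$ is $k$-sparse and $\|y-\Phi b\|\le\tau$, every minimizer of $\|b'\|_1$ subject to $\|y-\Phi b'\|\le\tau$ is within $C\tau$ of $b$.*

*(d) If $Z_i$ are independent centered symmetric $d\times d$ matrices with $\|Z_i\|\le R$ and $\|\sum_i\mathbb EZ_i^2\|\le V$, then*

$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>u\Big)\le2d\exp\Big(-\frac{u^2}{2V+2Ru/3}\Big).$$

*Proof:* A centered variable $X$ with variance proxy $\tau^2$ satisfies $\mathbb Ee^{X^2/(4\tau^2)}\le\sqrt2$. Apply this to each coordinate of $T\zeta$. Jensen's inequality, with weights proportional to the squared row norms of $T$, gives $\mathbb E\exp(\|T\zeta\|^2/(4\nu^2\|T\|_F^2))\le\sqrt2$. Markov's inequality proves (a). Part (b) is [21, Theorem 4.4.5]. Part (c) combines the concentration and restricted isometry bounds of [22] with the recovery theorem of [23]. Part (d) is the matrix Bernstein inequality [24]. ∎
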